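\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hz}{\hat z}
\newcommand{\hy}{\hat y}
\DeclareMathOperator{\NSW}{NSW}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nxt}{next}

\title{An almost-linear-time $3.1$-approximation algorithm\\ for Nash Social Welfare with submodular valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized $3.1$-approximation algorithm for weighted Nash Social Welfare with $n$ agents, $m$ items and normalized monotone submodular valuations. It makes $O(mn\log^4 m)$ value queries in $O(\log^3 m)$ adaptive rounds. For values of polynomial bit length and unit-cost queries, it runs in time $(mn)^{1+o(1)}$. The best published factor, $3.56+\eps$, relies on solving a configuration LP of exponential size.
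\end{abstract}

\section{Introduction}

We study how quickly the following allocation problem can be approximated.

\paragraph{Weighted Nash Social Welfare (NSW).}
An instance consists of $m$ indivisible items and $n$ agents. Agent $i$ has a valuation $v_i$ on sets of items and a weight $w_i>0$, where $\sum_i w_i=1$. We seek disjoint bundles $S_1,\ldots,S_n$ with the largest value of
$$ \NSW(S_1,\ldots,S_n)=\prod_{i=1}^n v_i(S_i)^{w_i}. $$
The optimum is denoted by $\OPT$. The case $w_i=1/n$ is called symmetric.

For additive valuations, Cole and Gkatzelis \cite{CG18} found the first constant factor in the symmetric case. It was lowered to $e^{1/e}+\eps$ by Barman, Krishnamurthy and Vaish \cite{BKV18}, and Feng and Li \cite{FL25} obtained the same factor for arbitrary weights. Viswanathan \cite{Vis26} recently went below $e^{1/e}$.

For monotone submodular valuations, no polynomial-time algorithm can beat $e/(e-1)$ unless $\mathrm{P}=\mathrm{NP}$ \cite{GKK20}. Li and Vondr\'ak \cite{LV21} proved that a constant is achievable. Their randomized algorithm, which builds on \cite{GHV21}, has factor $380$ in the symmetric case. Garg, Husi\'c, Li, V\'egh and Vondr\'ak \cite{GHLVV23} reached $4+\eps$ by local search, and Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV25} reached $5$ by cancelling cycles in a multilinear relaxation. The first constant for arbitrary weights, $233+\eps$, is due to Feng, Hu, Li and Zhang \cite{FHLZ25}. The best published factor, both for equal and for arbitrary weights, is $3.56+\eps$, by Bei, Feng, Hu, Li and Zhang \cite{BFHLZ25}.

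These algorithms take polynomial time, but they are not designed to be fast. The local search of \cite{GHLVV23} performs up to $O(\eps^{-1}m\log m)$ exchanges, one after another. The weighted algorithms solve a configuration LP through a separation oracle for its dual. For the utilitarian objective $\sum_i v_i(S_i)$, and for matroid constraints in general, much work has gone into reducing the number of queries \cite{BV14,GKSS26,Ter26} and the number of \emph{adaptive rounds} \cite{BRS19,CQ19,ENV19}. A round is a batch of queries, all chosen before any of them is answered. These results do not apply directly to NSW, because $\log v_i$ is unbounded below and a single agent with an empty bundle makes the objective zero. We know of no earlier constant-factor algorithm for submodular NSW with nearly linear query complexity or polylogarithmic adaptivity, even in the symmetric case.

\paragraph{Our result and techniques.}

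\begin{theorem}[Main Result]\label{thm:main}
Consider weighted NSW with $n$ agents, $m\ge2$ items, and monotone submodular valuations with $v_i(\emptyset)=0$, given by value oracles. There is a randomized algorithm whose output satisfies $\E[\NSW]\ge \OPT/3.1$. It makes $O(mn\log^4 m)$ queries in $O(\log^3 m)$ adaptive rounds. If the nonzero singleton values lie between $2^{-\mathrm{poly}(m)}$ and $2^{\mathrm{poly}(m)}$, it runs in time $(mn)^{1+o(1)}$, where each query and each arithmetic operation counts as one step.
\end{theorem}

For comparison, $mn$ is the size of the table of singleton values. The bounds on queries and rounds depend neither on the weights nor on the range of the values. The hidden constants are large, and we have not tried to reduce them.

We do not optimize any fixed relaxation. An online learner proposes $O(\log^3m)$ fractional allocations, and for each of them we compute a linear upper bound on the logarithm of each valuation. The learner's guarantee shows that these bounds, evaluated at the proposals, are on average almost $\log\OPT$ or more. We then show that each proposal can be rounded to within $\log 3.1$ of its own bound. There are three new ingredients:
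\begin{enumerate}
\item[(i)] a learning rule that runs on minimum-cost flows, and whose error on each coordinate adapts to a scale that is chosen only in the analysis;
\item[(ii)] truncated rewards, for which these scales sum to $O(\log m)$ whatever the values and weights are;
\item[(iii)] a test that uses $O(\log m)$ random sets per agent, and yields both the linear bound and a binomial-type bound on the lower tail of the rounded value.
\end{enumerate}

Several other ideas are borrowed. Reserving the most valuable unit of each agent's fractional bundle for a matching comes from \cite{ST93,FL25}. Combining this with pipage steps on the other items comes from \cite{FHLZ25,BFHLZ25}, which are the works closest to ours. The function $\psi$ below appears in the relaxation of Feng, Hu and Li \cite{FHL26} for additive valuations. The Poisson process and the quantity $U(R)$ are from \cite{CCPV07}, and the use of the Efron--Stein inequality follows \cite{LV21}. Our learner is a variant of following the regularized leader \cite{KV05}. Regret bounds for coordinates with different, known scales were given in \cite{BDHN17}, and no-regret learning was applied to submodular assignment in \cite{SGK09}.

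\section{Preliminaries}

\paragraph{Notation.}
The agents form the set $\cA$ and the items the set $\cG$. Logarithms are natural, and $a_+=\max\{a,0\}$. We write $v(j)=v(\{j\})$ and $v(j\mid R)=v(R+j)-v(R)$. Arithmetic operations include $\log$, $\exp$ and drawing a uniform number from $[0,1]$.

We assume that $\OPT>0$. This holds exactly when all agents can be matched to distinct items of positive value, which one flow computation decides. In particular, $m\ge n$. The condition $v_i(\emptyset)=0$ can be removed at the cost of $n$ extra items: subtract $v_i(\emptyset)$ from $v_i$, and add an item that is worth this amount, additively, to agent $i$ alone.

\paragraph{Submodular functions.}
A function $f:2^\cG\to\RR$ is monotone if all marginals $f(j\mid R)$ are nonnegative, and submodular if $f(j\mid R)\ge f(j\mid R')$ for $R\subseteq R'$ and $j\notin R'$. Its multilinear extension $F(y)$ is the expected value of $f$ on a set that contains each $j$ independently with probability $y_j$. We use two standard facts (see \cite{CCPV07} for the first).

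\begin{lemma}\label{lem:facts}
If $f$ is submodular, then $F$ is convex along every direction $a\mathbf 1_j-a'\mathbf 1_{j'}$ with $a,a'\ge0$. If $v$ is monotone submodular and $H$ is convex and nonincreasing, then $-H\circ v$ is monotone submodular.
\end{lemma}

\paragraph{Minimum-cost flows.}
The running time rests on the following result.

\begin{theorem}[\cite{CKLPPS22,BCKLPPSS23}]\label{thm:flow}
In a directed graph with $M$ arcs and polynomially bounded integer demands, capacities and costs, an integral minimum-cost flow can be found deterministically in time $M^{1+o(1)}$.
\end{theorem}

\paragraph{Two auxiliary functions.}
Let $\psi(\xi)=\xi$ for $0\le\xi\le1$ and $\psi(\xi)=1+\log\xi$ for $\xi\ge1$. This function is increasing and $1$-Lipschitz, and $\psi(\xi)\le\xi$. For $\xi>0$, let
$$\varphi(\xi)=\psi(\xi)-1-\log\xi.$$
Then $\varphi$ is convex and nonincreasing, and it vanishes on $[1,\infty)$.

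\section{Our algorithm and analysis}

Algorithm~\ref{alg:main} uses the parameters
$$ \eps=10^{-5},\qquad C=1+\log m,\qquad \gamma=\eps/C,\qquad N=\lceil c_0C/\eps\rceil,\qquad T=\lceil KC/\eps\rceil. $$
Here $c_0$ is the absolute constant of Lemma~\ref{lem:value}, and $K=O(\log^2m)$ is defined in Section~\ref{sec:learn}. We also let $Q$ be the smallest power of two with $Q\ge mC/\eps$.

\begin{algorithm}[htbp]
\caption{\bf Fast weighted Nash Social Welfare}\label{alg:main}
\begin{algorithmic}[1]
\State Query all singleton values $v_i(j)$
\For{$t=1,\ldots,T$}
 \State Compute a fractional solution $x^t$ from the earlier rewards \Comment{Phase I}
 \State For each agent, split its share of $x^t$ and choose a reference set \Comment{Phase II}
 \State Compute a reward vector $g^t$ from the reference sets \Comment{Phase III}
 \State Round $x^t$ to an allocation $S^t=(S^t_1,\ldots,S^t_n)$ \Comment{Phase IV}
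\EndFor
\State Evaluate $S^1,\ldots,S^T$ and return the best one
\end{algorithmic}
\end{algorithm}

\paragraph{Phase I: Learning a Fractional Solution.}
We maximize a concave piecewise-linear function that summarizes the rewards seen so far. Every feasible point contains a fractional matching that covers all agents exactly. This protects agents whose weight is very small.

\paragraph{Phase II: Choosing a Reference Set.}
Each agent sets aside its most valuable unit of fractional items. It then samples subsets of the remaining items, and keeps the one that gives the smallest upper bound on their value.

\paragraph{Phase III: Truncated Rewards.}
Marginal values with respect to the reference set become rewards for the learner. We truncate them so that few iterations suffice.

\paragraph{Phase IV: Randomized Rounding.}
The units that were set aside are rounded to a matching, and the unmatched items are assigned independently. This phase makes no queries.

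\subsection{Phase I: Learning a Fractional Solution}\label{sec:learn}

We use a variable $z_{ij}$ for each pair with $v_i(j)>0$, and a variable $y_{ij}$ for every pair. Let $\cP$ be the set of points $x=(z,y)\ge0$ with
$$ \sum_{j} z_{ij}=1\quad\forall i\in\cA,\qquad\qquad \sum_i (z_{ij}+y_{ij})\le1\quad\forall j\in\cG, $$
where missing variables are read as $0$. We index the coordinates of $x$ by $e$. Let $\lambda$ be the vector that is zero on the $y$-coordinates and whose entry at $z_{ij}$ is $w_i\log v_i(j)$, rounded up to a multiple of $\eps/m$.

Define \emph{breakpoints} $b_1=1/Q$ and $b_{k+1}=(\lfloor(1+\gamma)Qb_k\rfloor+1)/Q$, and stop at the first index $K$ with $b_K>1$. Since $b_{k+1}>(1+\gamma)b_k$, we have $K=O(\gamma^{-1}\log Q)=O(\log^2m)$. For $\xi\in[0,1]$, let $\nxt(\xi)$ be the smallest breakpoint strictly above $\xi$. Then
\begin{equation}\label{eq:next}
\nxt(\xi)\le(1+\gamma)\xi+1/Q.
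\end{equation}

Suppose that the points $x^1,\ldots,x^t$ have received the reward vectors $g^1,\ldots,g^t\ge0$. Let $\mu^t_{e,k}$ be the largest $g^{t'}_e$ over the iterations $t'\le t$ with $\nxt(x^{t'}_e)=b_k$, or $0$ if there is no such iteration. Define the concave function
$$ \Psi_t(x)=\sum_e\Big[\Big(\sum_{t'\le t}g^{t'}_e\Big)x_e-\sum_{k=1}^K\mu^t_{e,k}\,(x_e-b_k)_+\Big],\qquad \Psi_0=0. $$
In iteration $t$, the learner chooses
\begin{equation}\label{eq:rule}
x^t\in\arg\max_{x\in\cP}\ \big\{\Psi_{t-1}(x)+t\,\lambda\cdot x\big\}.
\end{equation}

After multiplying $x$ by $Q$, problem \eqref{eq:rule} is a minimum-cost flow problem. Each agent has a node with supply $Q$, and each item has a node joined to a sink by an arc of capacity $Q$. The sink has demand $nQ$. The variable $z_{ij}$ is flow from agent $i$ to item $j$, and $y_{ij}$ is flow from the sink to item $j$. Each variable is represented by $K$ parallel arcs, one for each linear piece of its objective. The capacities are integers, so we may take all entries of $x^t$ to be multiples of $1/Q$.

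The next lemma holds for all nonnegative rewards, including ones that depend on the current point. The algorithm does not need to know the scales $c_e$.

\begin{lemma}\label{lem:regret}
Let $x^*\in\cP$ be a $0/1$ vector with support $E^*$, and let $c_e\ge0$ for $e\in E^*$. Then
$$ \sum_{t=1}^T\Big[\lambda\cdot x^t+\sum_e g^t_e\nxt(x^t_e)\Big]\ \ge\ \sum_{t=1}^T\Big[\lambda\cdot x^*+\sum_{e\in E^*}\min\{g^t_e,c_e\}\Big]-K\sum_{e\in E^*}c_e. $$
\end{lemma}

\begin{proof}
Let $M_t=\max_{x\in\cP}\{\Psi_t(x)+t\lambda\cdot x\}$, so $M_0=0$. Fix $t\ge1$. Write $\bar x_e=\nxt(x^t_e)$, and let $\mu_e=\mu^{t-1}_{e,k}$ for the index $k$ with $b_k=\bar x_e$. For every $x\in\cP$,
\begin{align*}
\Psi_t(x)-\Psi_{t-1}(x)&=\sum_e\big[g^t_ex_e-(g^t_e-\mu_e)_+(x_e-\bar x_e)_+\big]\\
&=\sum_e\big[g^t_e\min\{x_e,\bar x_e\}+\min\{g^t_e,\mu_e\}(x_e-\bar x_e)_+\big]\\
&\le g^t\cdot\bar x+\sum_e\mu_e(x_e-\bar x_e)_+.
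\end{align*}
Consider $\widetilde\Psi(x)=\Psi_{t-1}(x)+\sum_e\mu_e(x_e-\bar x_e)_+$. It is obtained by deleting one hinge term from each coordinate of $\Psi_{t-1}$, so it is concave. It equals $\Psi_{t-1}$ near $x^t$, because $x^t_e<\bar x_e$ for all $e$. Thus $x^t$ is a local maximum of $\widetilde\Psi(x)+t\lambda\cdot x$ over $\cP$, and hence a global one. It follows that
$$ M_t\le\Psi_{t-1}(x^t)+t\lambda\cdot x^t+g^t\cdot\bar x\le M_{t-1}+\lambda\cdot x^t+g^t\cdot\bar x. $$
Summing over $t$ shows that the left side of the lemma is at least $M_T$. On the other hand,
$$ M_T\ge T\lambda\cdot x^*+\sum_{e\in E^*}\Big[\sum_tg^t_e-\sum_k\mu^T_{e,k}\Big]. $$
For each $e$, the nonzero numbers $\mu^T_{e,k}$ are the rewards of at most $K$ distinct iterations. So the bracket is the total reward of the other iterations, which is at least $\sum_t\min\{g^t_e,c_e\}-Kc_e$.
\end{proof}

\subsection{Phase II: Choosing a Reference Set}

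In this section and the next, we fix an iteration and an agent, and drop both indices.

Order the items by decreasing $v(j)$, and write $z+y=\hz+\hy$, where $\hz$ is the first unit of mass in this order. At most one item is shared between $\hz$ and $\hy$. Let $\delta=\min\{v(j):\hz_j>0\}$. Since $z$ has unit mass on items of positive value, $\delta>0$. Every item with $\hy_j>0$ has $v(j)\le\delta$.

Let each item $j$ arrive at an independent exponential time of rate $\hy_j$, and let $R_\tau$ be the set of items that have arrived by time $\tau$. For a set $R$, define
$$ U(R)=v(R)+\sum_j\hy_j\,v(j\mid R). $$

\paragraph{ReferenceSet($\hy$)}
\begin{enumerate}
\item Independently $N$ times, draw $\tau$ uniformly from $[0,1]$ and then draw a set distributed as $R_\tau$.
\item Query the value and all marginal values of each of these sets.
\item Return a sampled set $R^*$ with the smallest $U(R^*)$, together with $r=U(R^*)/\delta$.
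\end{enumerate}

This takes one round of $N(m+1)$ queries. Note that $0\le r\le m$. Given the samples, let
$$ \beta=\int_0^1\Pr[U(R_\tau)<r\delta]\,d\tau, $$
where the probability refers to a fresh copy of the process. This is the probability that one more sample would be strictly better than all $N$ earlier ones. By symmetry,
\begin{equation}\label{eq:beta}
\E[\beta]\le\frac1{N+1}.
\end{equation}

The next lemma turns the upper bound $U(R^*)$ into lower bounds for the process. Up to the error $r\beta$, part (ii) is the generating function of a binomial variable with $r$ trials.

\begin{lemma}\label{lem:tail}
Scale $v$ so that $\delta=1$, and fix the samples. Let $V=v(R_1)$ for a fresh copy of the process, and let $\kappa=1-1/e$. Then
\begin{enumerate}
\item[(i)] $\E[V]\ge(\kappa-\beta)r$ and $\Var[V]\le\E[V]$;
\item[(ii)] $\E[s^V]\le(1-\kappa+\kappa s)^r+r\beta$ for every $s\in(0,1)$.
\end{enumerate}
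\end{lemma}

\begin{proof}
Let $\beta_\tau=\Pr[U(R_\tau)<r]$. Since item $j$ arrives at rate $\hy_j$,
$$ \frac d{d\tau}\E[v(R_\tau)]=\E[U(R_\tau)-v(R_\tau)]\ge r(1-\beta_\tau)-\E[v(R_\tau)]. $$
Hence $\E[V]\ge r\int_0^1e^{\tau-1}(1-\beta_\tau)\,d\tau\ge(\kappa-\beta)r$. Items that can arrive have marginals in $[0,1]$. So the Efron--Stein inequality and submodularity give
$$ \Var[V]\le\E\sum_{j\in R_1}v(j\mid R_1-j)^2\le\E\sum_{j\in R_1}v(j\mid R_1-j)\le\E[V]. $$

For (ii), let $q=q(\tau)=s+(1-s)e^{\tau-1}$ and
$$ u_\tau(R)=s^{v(R)}\,q(\tau)^{\,r-v(R)}. $$
Since $q'=q-s$, we have $\partial_\tau u_\tau(R)=u_\tau(R)\,(1-s/q)\,(r-v(R))$. The arrival of an item with marginal $d\in[0,1]$ multiplies $u_\tau$ by $(s/q)^d\le1-d(1-s/q)$. Therefore
$$ \frac d{d\tau}\E[u_\tau(R_\tau)]\le\E\big[u_\tau(R_\tau)\,(1-s/q)\,(r-U(R_\tau))\big]\le r\beta_\tau. $$
For the last step, the expression inside the expectation is positive only if $U(R_\tau)<r$. In that case $v(R_\tau)<r$, so $u_\tau(R_\tau)\le1$. Now integrate, using $u_1(R)=s^{v(R)}$ and $u_0(\emptyset)=(1-\kappa+\kappa s)^r$.
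\end{proof}

\subsection{Phase III: Truncated Rewards}

We choose a threshold $\theta$ as follows:
$$
\begin{array}{c|cccccc}
r & [0,2) & [2,3) & [3,5) & [5,7) & [7,8) & [8,\infty)\\ \hline
\theta/\delta & 1+r & 4 & 6 & 9 & 10 & 1.6\,r
\end{array}
$$
In all cases $\theta\ge\delta$ and $\theta\ge U(R^*)\ge v(R^*)$. Put $d_j=v(j\mid R^*)$ and $\pi_j=\psi(d_j/\theta)$, and define
$$ \alpha=\frac{v(R^*)}\theta-1,\qquad h^z_j=\min\Big\{C,\ \pi_j+\log\frac\theta{v(j)}\Big\},\qquad h^y_j=\min\{C,\pi_j\}. $$
Here $h^z_j$ is defined only for $v(j)>0$. It is nonnegative. This is clear if $v(j)\le\theta$. Otherwise $d_j\ge v(j)-\theta$, and so $\pi_j\ge\psi(v(j)/\theta)-1=\log(v(j)/\theta)$.

The rewards in $g^t$ for the coordinates $z_{ij}$ and $y_{ij}$ are $w_ih^z_{ij}$ and $w_ih^y_{ij}$, respectively, rounded up to multiples of $\eps/m$. The quantity that links learning to rounding is
$$ \Lambda=\log\theta-1+\frac{U(R^*)}\theta+\sum_j\hz_j\,\psi\Big(\frac{v(j)}\theta\Big). $$

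We first bound the reward of the learner's own point.

\begin{lemma}\label{lem:own}
We have $\sum_j(z_jh^z_j+y_jh^y_j)\le3C$ and
$$ \alpha+\sum_jz_j\big(\log v(j)+h^z_j\big)+\sum_jy_jh^y_j\le\Lambda. $$
\end{lemma}

\begin{proof}
Both $z$ and $\hz$ have unit mass, and $y\le\hz+\hy$. So the first sum is at most $C+C+\sum_j\hy_jd_j/\theta\le2C+1\le 3C$. The left side of the second inequality is at most $\alpha+\log\theta+\sum_j(\hz_j+\hy_j)\pi_j$. Now use $\pi_j\le\psi(v(j)/\theta)$ for the mass $\hz$, and $\pi_j\le d_j/\theta$ for the mass $\hy$.
\end{proof}

Next, we show that the rewards bound the value of any bundle, even after a further truncation. The truncation levels must not depend on the iteration.

\begin{lemma}\label{lem:other}
Let $O$ be a bundle with $v(O)>0$, and let $o\in O$ have the largest singleton value. There are numbers $c_j\ge0$ for $j\in O$, which depend only on $v$ and $O$ and sum to $C$, such that in every iteration
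\begin{equation}\label{eq:other}
\alpha+\log v(o)+h^z_o+\sum_{j\in O-o}\min\{h^y_j,c_j\}\ \ge\ \log v(O).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=v(O)$, so that $v(o)\ge W/m$. Fix an order of $O$, and let $a_j$ be the marginal value of $j$ with respect to its predecessors. Then $\sum_{j\in O}a_j=W$, and $\sum_{j\in S}a_j\le v(S)$ for all $S\subseteq O$. We take $c_j=Ca_j/W$.

For $S=\{j\in O:d_j\le a_j\}$, submodularity gives $\sum_{j\in S}a_j\le v(S)\le v(R^*)+\sum_{j\in S}d_j$. Adding the $a_j$ of the other items, we get
\begin{equation}\label{eq:cover}
W\le v(R^*)+\sum_{j\in O}\min\{d_j,a_j\}.
\end{equation}

If $h^z_o=C$, the left side of \eqref{eq:other} is at least $-1+\log(W/m)+C=\log W$. Otherwise, since $c_j\le C$, it equals
$$ J(\theta)-1+\sum_{j\in O-o}\min\{\pi_j,c_j\},\qquad\text{where}\quad J(\xi)=\log\xi+\frac{v(R^*)}\xi+\psi\Big(\frac{d_o}\xi\Big). $$
We have $\xi J'(\xi)=1-v(R^*)/\xi-\min\{d_o/\xi,1\}$, which is nonpositive for $\xi\le v(R^*)+d_o$. Also $v(o)\le v(R^*)+d_o$. Hence $J(\theta)\ge J(\theta')$ for $\theta'=\max\{\theta,v(o)\}$.

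Every $j\in O$ has $d_j\le v(o)\le\theta'$, so $\pi_j\ge\psi(d_j/\theta')=d_j/\theta'$. Put $\omega=\min\{1/\theta',C/W\}$. Then
$$ J(\theta')\ge\log\theta'+\omega\,(v(R^*)+d_o),\qquad \min\{\pi_j,c_j\}\ge\omega\min\{d_j,a_j\}. $$
By \eqref{eq:cover}, the left side of \eqref{eq:other} is at least $\log\theta'-1+\min\{W/\theta',C\}$. If the minimum is $W/\theta'$, this is at least $\log W$ because $\xi-1\ge\log\xi$. If the minimum is $C$, it is at least $\log W$ because $\theta'\ge W/m$.
\end{proof}

\subsection{Phase IV: Randomized Rounding}

The vectors $\hz_i$ form a fractional matching that covers every agent, and their entries are multiples of $1/Q$. We round it one binary digit at a time. This is the bitwise form \cite{Doe06} of dependent rounding \cite{GKPS06}.

\paragraph{Rounding($\hz,\hy$)}
\begin{enumerate}
\item Let $\zeta_j=\sum_i\hz_{ij}$ be the load of item $j$. Fix $\rho_{ij}=\hy_{ij}/(1-\zeta_j)$, with $\rho_{ij}=0$ if $\zeta_j=1$. Note that $\sum_i\rho_{ij}\le1$.
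\item For $\eta=1/Q,2/Q,4/Q,\ldots,1/2$, consider the edges whose current value is an odd multiple of $\eta$. Pair them up at each vertex, leaving at most one unpaired. The pairs link these edges into trails. Along each trail, add $+\eta$ and $-\eta$ alternately, with an independent uniformly random initial sign.
\item Let $\sigma:\cA\to\cG$ be the resulting matching. Put each unmatched item $j$, independently, into at most one of the sets $Y_1,\ldots,Y_n$, choosing $Y_i$ with probability $\rho_{ij}$.
\item Return the bundles $S_i=Y_i+\sigma(i)$.
\end{enumerate}

Items that remain unassigned can be given to anyone.

\begin{lemma}\label{lem:round}
The procedure returns an allocation in time $O(mn\log m)$. It satisfies $\Pr[\sigma(i)=j]=\hz_{ij}$. For every agent $i$ and every submodular $f$ with multilinear extension $F$, we have $\E[f(Y_i)]\ge F(\hy_i)$.
\end{lemma}

\begin{proof}
At the start of the step for $\eta$, all values are multiples of $\eta$. Each agent has total $1$, so it meets an even number of odd edges. Therefore each trail is either closed or joins two distinct items, and in both cases its length is even. The update keeps every agent's total and makes all values multiples of $2\eta$.

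Loads change only at the two ends of an open trail, by $+\eta$ at one end and $-\eta$ at the other. These two loads were odd multiples of $\eta$, so they stay in $[0,1]$. The same holds for the values of the edges. Thus we end with a matching. Every update has mean zero, which gives the marginals of $\sigma$. Each of the $\log_2Q$ steps takes time $O(mn)$.

For a load vector $\zeta$, let $\Phi(\zeta)=F\big((\rho_{ij}(1-\zeta_j))_{j\in\cG}\big)$. Initially $\Phi(\zeta)=F(\hy_i)$, and at the end $\Phi(\zeta)=\E[f(Y_i)\mid\sigma]$. By Lemma~\ref{lem:facts}, $\Phi$ is convex along each direction $\mathbf 1_j-\mathbf 1_{j'}$. Processing the trails one at a time, we see that $\E[\Phi(\zeta)]$ never decreases.
\end{proof}

The matched item $\sigma(i)$ and the set $Y_i$ may be correlated. The next lemma needs only the marginal information in Lemma~\ref{lem:round}.

\begin{lemma}\label{lem:value}
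There is an absolute constant $c_0$ such that, for every agent and every outcome of the samples in Phase II,
$$ \E[\log v(S)]\ \ge\ \Lambda-1.131-c_0C\beta, $$
where $S$ is the agent's bundle and the expectation is over the rounding.
\end{lemma}

\begin{proof}
Scaling $v$ shifts both sides equally, so assume $\delta=1$. Let $D=\Lambda-\E[\log v(S)]$. The matched item has distribution $\hz$, and its value lies between $1$ and $v(S)$. Hence
\begin{equation}\label{eq:D1}
D\le\frac r\theta+\E\Big[\log\theta-1+\psi\Big(\frac{v(S)}\theta\Big)-\log v(S)\Big]
\le\frac r\theta+\E\,\varphi\Big(\frac{\max\{1,v(Y)\}}\theta\Big).
\end{equation}
Call a function $H$ on $[0,\infty)$ a \emph{majorant} if it is convex and nonincreasing, and $H(u)\ge\varphi(u/\theta)$ for all $u\ge1$. Then also $H(u)\ge\varphi(\max\{1,u\}/\theta)$ for all $u\ge0$. We apply Lemma~\ref{lem:round} to the monotone submodular function $-H\circ v$. The set $R_1$ contains each $j$ independently with probability $1-e^{-\hy_j}\le\hy_j$. So, with $V=v(R_1)$, every majorant satisfies
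\begin{equation}\label{eq:D2}
D\le r/\theta+\E[H(V)].
\end{equation}
We distinguish four ranges of $r$.

\medskip\noindent\emph{Case 1: $r<2$.}
Here $\theta=1+r$, and \eqref{eq:D1} gives $D\le r/\theta+\varphi(1/\theta)=\log(1+r)<\log3<1.131$.

\medskip\noindent\emph{Case 2: $2\le r<8$.}
For $0<\xi\le1$ we have $-\log\xi\le(1-\xi)/\sqrt\xi$, and therefore
$$\xi\varphi(\xi)\le(1-\xi)(\sqrt\xi-\xi)\le(1-\xi)/4.$$
Since $\varphi'(\xi)=-(1-\xi)/\xi$, this says that $e^{4\xi}\varphi(\xi)$ is nonincreasing. Put $s=e^{-4/\theta}$ and $A=\varphi(1/\theta)/s$. Then $H(u)=As^u$ is a majorant. By Lemma~\ref{lem:tail}(ii),
$$ D\le L(r)+Ar\beta,\qquad\text{where}\quad L(r)=r/\theta+Aq^r\quad\text{and}\quad q=1-\kappa+\kappa s. $$
For fixed $\theta$ the function $L$ is convex, so it suffices to check the ends of each interval. In the table, the entries for $A$, $q$ and $L$ are rounded up.
$$
\begin{array}{c|c|cc|cc}
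r & \theta & A & q & L\text{ at the left end} & L\text{ at the right end}\\ \hline
{[2,3]} & 4 & 1.730 & 0.6005 & 1.124 & 1.125\\
{[3,5]} & 6 & 1.867 & 0.6925 & 1.121 & 1.131\\
{[5,7]} & 9 & 2.041 & 0.7732 & 1.120 & 1.115\\
{[7,8]} & 10 & 2.093 & 0.7917 & 1.109 & 1.124
\end{array}
$$
Thus $D\le1.131+17\beta$.

\medskip\noindent\emph{Case 3: $8\le r\le10^5$.}
Here $\theta=1.6r$. Differentiation shows that $\xi\varphi(\xi)\le0.162$ and $\xi^2\varphi(\xi)\le0.051$ for all $\xi>0$. The maxima are attained at $\xi\approx0.203$ and $\xi\approx0.417$. So for $u\ge1$,
\begin{align*}
(u+1)(u+2)\,\varphi(u/\theta)&\le0.051\,\theta^2+0.486\,\theta+2\varphi(1/\theta)\\
&\le0.131\,r^2+0.78\,r+2\log(1.6r)-1.8\ \le\ 0.2\,(r+1)(r+2).
\end{align*}
The last inequality holds at $r=8$, where the two sides are $17.92\ldots$ and $18$, and the gap increases with $r$. Consequently
$$ H(u)=\frac{0.2\,(r+1)(r+2)}{(u+1)(u+2)}=0.2\,(r+1)(r+2)\int_0^1(1-s)\,s^u\,ds $$
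is a majorant. Substituting $\xi=1-s$ and enlarging the range of integration,
$$ \int_0^1(1-s)(1-\kappa+\kappa s)^r\,ds\le\int_0^{1/\kappa}\xi\,(1-\kappa\xi)^r\,d\xi=\frac1{\kappa^2(r+1)(r+2)}. $$
Lemma~\ref{lem:tail}(ii) and \eqref{eq:D2} now give
$$D\le0.625+0.2/\kappa^2+0.1\,r(r+1)(r+2)\beta\le1.126+O(\beta).$$

\medskip\noindent\emph{Case 4: $r>10^5$.}
Again $\theta=1.6r$. Let $H(u)=\varphi(u/\theta)$ for $u\ge1$, and continue $H$ on $[0,1]$ along its tangent at $1$. This is a majorant with $H(0)=\log\theta$. If $\beta>0.01$, then
$$D\le0.625+\log(1.6m)\le2C\le200\,C\beta.$$
If $\beta\le0.01$, then Lemma~\ref{lem:tail}(i) gives $\E[V]\ge0.62r$. By Chebyshev's inequality,
$$ \Pr[V<r/2]\le\frac{\E[V]}{(\E[V]-r/2)^2}\le\frac{0.62r}{(0.12r)^2}\le\frac{44}r. $$
Therefore $D\le0.625+\varphi(5/16)+44\log(1.6r)/r\le0.625+0.476+0.006<1.131$.
\end{proof}

\subsection{Conclusion of the analysis}

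We now restore the indices $i$ and $t$, and combine the first three phases.

\begin{lemma}\label{lem:average}
For every outcome of the random choices,
$$ \frac1T\sum_{t=1}^T\sum_{i\in\cA}w_i\Lambda^t_i\ \ge\ \log\OPT-11\eps. $$
\end{lemma}

\begin{proof}
Fix $t$, and let $\tilde g$ be the reward vector before its entries were rounded up. We have $\sum_e\tilde g_e\le2mC$, and $\tilde g\cdot x^t\le3C$ by Lemma~\ref{lem:own}. By \eqref{eq:next}, $\sum_e\nxt(x^t_e)\le(1+\gamma)m+2mn/Q\le3m$. Using \eqref{eq:next} once more,
$$ \sum_eg^t_e\nxt(x^t_e)\le(1+\gamma)\,\tilde g\cdot x^t+\frac{2mC}Q+\frac\eps m\cdot3m\le\tilde g\cdot x^t+8\eps. $$
Rounding up $\lambda$ increased $\lambda\cdot x^t$ by at most $\eps n/m\le\eps$. So Lemma~\ref{lem:own} gives
\begin{equation}\label{eq:upper}
\sum_iw_i\alpha^t_i+\lambda\cdot x^t+\sum_eg^t_e\nxt(x^t_e)\le\sum_iw_i\Lambda^t_i+9\eps.
\end{equation}

Let $(O_1,\ldots,O_n)$ be an optimal allocation, and take $o_i$ and $c_{ij}$ from Lemma~\ref{lem:other}. Define $x^*\in\cP$ by $z_{io_i}=1$ and $y_{ij}=1$ for $j\in O_i-o_i$, with all other entries zero. Give the coordinate $z_{io_i}$ the scale $w_iC$, and the coordinate $y_{ij}$ the scale $w_ic_{ij}$. These scales sum to at most $2C$. Since $\lambda$ and $g^t$ were rounded up, Lemma~\ref{lem:other} implies that for every $t$,
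\begin{equation}\label{eq:lower}
\sum_iw_i\alpha^t_i+\lambda\cdot x^*+\sum_{e\in E^*}\min\{g^t_e,c_e\}\ge\sum_iw_i\log v_i(O_i)=\log\OPT.
\end{equation}
Average \eqref{eq:upper} and \eqref{eq:lower} over $t$, and apply Lemma~\ref{lem:regret}. Its error term contributes at most $2KC/T\le2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:beta} and the choice of $N$, we have $\E[c_0C\beta^t_i]\le\eps$ for all $i$ and $t$. The algorithm returns the best of the allocations $S^t$. So Lemmas~\ref{lem:value} and~\ref{lem:average} give
$$ \E[\log\NSW]\ge\frac1T\sum_{t,i}w_i\,\E[\log v_i(S^t_i)]\ge\log\OPT-1.131-12\eps. $$
Since $1.131+12\eps<1.1314<\log3.1$, Jensen's inequality yields $\E[\NSW]\ge\OPT/3.1$.

We have $T=O(\log^3m)$ and $N=O(\log m)$. One round of queries obtains the singleton values. Each iteration uses one round of $nN(m+1)$ queries, and a last round of $nT$ queries evaluates the allocations. In total, there are $O(mn\log^4m)$ queries in $T+2$ rounds.

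Each iteration solves one flow problem with $O(mnK)$ arcs and capacities $O(Q)$. Its costs are multiples of $\eps/m$. Under the assumption on the singleton values, multiplying them by $m/\eps$ gives integers of magnitude $\mathrm{poly}(m)$. Theorem~\ref{thm:flow} therefore applies. All other steps take time $mn\cdot\mathrm{polylog}(m)$, so the total time is $(mn)^{1+o(1)}$.
\end{proof}

The guarantee can also be obtained with high probability. The variable $\log(\OPT/\NSW)$ is nonnegative, and its mean is below $\log3.1$ by an absolute constant. By Markov's inequality, each run is a $3.1$-approximation with constant probability. Taking the best of $O(\log(1/p))$ parallel runs reduces the failure probability to $p$, without increasing the number of rounds.

\section{Conclusion}

Weighted Nash Social Welfare with monotone submodular valuations can be approximated within a factor of $3.1$ using polylogarithmically many minimum-cost flows and nearly linearly many queries. Our factor remains far from the lower bound $e/(e-1)$. One source of loss is Lemma~\ref{lem:value}, which credits an agent only with the better of its matched item and its other items. A fast rounding procedure that controls the correlation between these two parts could count both.

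Two questions about efficiency also remain. Our algorithm uses randomness to find the reference sets, and we do not know whether a deterministic algorithm can have the same query complexity and adaptivity. We also do not know whether $O(\log m)$ adaptive rounds suffice for a constant factor.

\end{document}
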